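\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the State Dimension Theorem\\ for Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Sarkar, Roozbehani and Dahleh that recovers the state dimension $n$ of a jump linear system with hidden i.i.d.\ modes. Given exact moments and their orthogonal differentiability condition (with the order of one matrix product corrected), a Hankel--like matrix of output second moments has rank $n(n+1)/2$ at every horizon $T \ge n^2+n-1$. We obtain this from a single recursion for a decreasing chain of subspaces. The argument needs only $T \ge n(n+1)/2$, which is best possible. We also show that the companion theorem on the number of modes is false as printed, and prove a restricted version of it.
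\end{abstract}

\section{Introduction}
A jump linear system (JLS) is a linear system whose state matrix is redrawn at each step from a finite list of modes. Here the draws are independent, identically distributed and hidden from the observer. The first question of realization theory for such a system is whether inputs and outputs reveal the dimension of its state.

For a single mode, Ho and Kalman~\cite{ho} read this dimension from the rank of a Hankel matrix. For several modes, weak notions of controllability and observability are studied in~\cite{ji}, and the operator that propagates second moments is a standard tool (see~\cite{costa}). Realization and identification results that use the observed switching signal can be found in~\cite{pv},~\cite{srakd},~\cite{rouphael}. In~\cite{zeng} the authors study observability of the moments of a deterministic linear system with a random initial state. In~\cite{xing} the state is measured, and second moments are shown to determine the covariance of a random state matrix only up to an equivalence class.

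The case of hidden modes and a hidden state is treated by Sarkar, Roozbehani and Dahleh~\cite{srd}. Their main result, Theorem~1 there, says that under a nondegeneracy condition an observation matrix $Y_O$ of exact second moments has rank $n(n+1)/2$ once the horizon $T$ reaches $n^2+n-1$. Theirs is the only earlier proof that we know of. Most of its length goes into the bound on $T$: the blocks of an expected Kronecker product are listed in two families, and each family is reduced in two cases by the Cayley--Hamilton theorem.

In this work we replace that computation by one observation. Deleting the first block row and column of an output moment matrix leaves another output moment matrix. The kernels at successive horizons therefore obey a recursion, and counting dimensions gives the theorem for all $T\ge n(n+1)/2$. The counting principle is the classical one for unobservable subspaces (see~\cite{wonham}). From~\cite{srd} we keep two ideas, the factorization of $Y_O$ into past and future and the splitting of a symmetric matrix into positive and negative parts. No result of that paper is assumed.

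Two statements in~\cite{srd} need correction. Its Definition~5 multiplies the modes of the controllability matrix in an order that the dynamics do not produce. We use the order of the dynamics, since otherwise the theorem fails (Example~\ref{ex:order}). Its Theorem~2, on the number of modes, is false as printed (Example~\ref{ex:program}), so only a restricted version is proved here.

Section~\ref{model} sets up the model, and Section~\ref{setup} describes the experiment and the assumptions. Section~\ref{results} contains the proof, followed by its sharpness and the discussion of modes. Section~\ref{conclusion} concludes.

\section{Mathematical Notation}
We write $A'$ for the transpose, $A^\dagger$ for the Moore--Penrose inverse, $\vect(A)$ for the stacked columns of $A$, and $\otimes$ for the Kronecker product. The space $\Sym_n$ of real symmetric $n\times n$ matrices carries the inner product $\langle X,Y\rangle=\tr(XY)$, and a star denotes the adjoint of a linear map. Throughout, $n\ge1$ and
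\[
r=\dim\Sym_n=n(n+1)/2 .
\]

\section{System Model}
\label{model}
The system is
\begin{equation}
\label{jls}
x_{k+1}=A_{\theta(k)}x_k+Bu_k,\quad y_k=Cx_k,\quad x_0=0,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^p$ and $y_k\in\R^m$. The modes $\theta(k)\in\{1,\dots,s\}$ are i.i.d., and mode $i$ has probability $p_i>0$. Put
\[
\bar A=\sum_{i=1}^s p_iA_i,\qquad \cS(X)=\sum_{i=1}^s p_iA_iXA_i'\quad (X\in\Sym_n).
\]

\begin{definition}
\label{maps}
Let $\mu_1,\mu_2,\dots$ be independent copies of $\theta(0)$. For $t\ge1$ the random observability and controllability matrices are
\begin{align*}
O_t&=\begin{bmatrix}C\\ CA_{\mu_1}\\ \vdots\\ CA_{\mu_{t-1}}\cdots A_{\mu_1}\end{bmatrix},\\
R_t&=[B,\ A_{\mu_1}B,\ \dots,\ A_{\mu_1}\cdots A_{\mu_{t-1}}B].
\end{align*}
Their moment maps, defined for $X\in\Sym_n$, are
\[
\Phi_t(X)=\E[O_tXO_t'],\qquad \Psi_t(X)=\E[R_t'XR_t].
\]
\end{definition}
Replacing $(A_i,C)$ by $(A_i',B')$ turns $O_t$ into $R_t'$, and hence $\Phi_t$ into $\Psi_t$. The adjoint of $\Psi_t$ is $\Psi_t^*(W)=\E[R_tWR_t']$, for $W\in\Sym_{pt}$.

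\section{Algorithmic Setup}
\label{setup}
The experiment of~\cite{srd} drives the system for $T$ steps and then watches it with the input switched off. An input is thus a vector $v\in\R^{pT}$, which we stack in the order $u_{T-1},\dots,u_0$. Algorithm~\ref{alg} restates the procedure.

\begin{algorithm}[h]
\caption{Observation matrices, after~\cite{srd}}
\label{alg}
\begin{algorithmic}[1]
\State Choose any basis $v_1,\dots,v_{pT}$ of $\R^{pT}$
\State $\bar{\mathcal U}=\{v_i\}\cup\{v_i\pm v_j: i\ne j\}$
\For{$v\in\bar{\mathcal U}$}
\State Apply $v$ to $N$ independent copies of~\eqref{jls}
\State In each copy, stack $y_T,\dots,y_{2T-1}$ into $z$
\State In each copy, stack $y_{T+1},\dots,y_{2T}$ into $z_+$
\State Append the average of $\vect(zz')$ to $Y_O$
\State Append the average of $\vect(z_+z_+')$ to $Y_O^+$
\EndFor
\State \Return $(Y_O,Y_O^+)$, with one column for each $v$
\end{algorithmic}
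\end{algorithm}

We use only Assumptions~3 and~4 of~\cite{srd}, in the following form. Its other hypotheses (mean--square stability, weak controllability and weak observability) need not be imposed.

\begin{assumption}[Exact Moments]
\label{exact}
The averages in Algorithm~\ref{alg} equal the corresponding expectations.
\end{assumption}

\begin{assumption}[Orthogonal Differentiability]
\label{orth}
For some $T^*$ we have
\[
\Phi_{T^*}(P_1)\ne\Phi_{T^*}(P_2),\qquad \Psi_{T^*}(P_1)\ne\Psi_{T^*}(P_2)
\]
whenever $P_1,P_2\succeq0$ are not both zero and $\langle P_1,P_2\rangle=0$.
\end{assumption}
No bound on $T^*$ is assumed.

\begin{remark}
Definition~5 of~\cite{srd} prints the controllability matrix as $[B,A_{\mu_1}B,A_{\mu_2}A_{\mu_1}B,\dots]$. Eqs.~(2) and~(5) there need the matrix that sends inputs to the state, which is $R_t$. This is also the order used in Remark~1 of that paper. The next example shows that the correction is forced.
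\end{remark}

\begin{example}
\label{ex:order}
Take $B=e_1$, $C=I_2$ and the equally likely modes $\frac12\left[\begin{smallmatrix}0&1\\ \pm1&0\end{smallmatrix}\right]$. The system is mean--square stable, and each mode is controllable and observable. In the printed order the first three columns are $e_1$, $\epsilon e_2/2$, $\epsilon e_1/4$, with one random sign $\epsilon$. The resulting moment matrix contains $X_{11}$, $X_{22}/4$ and $X_{12}/8$, so the condition holds in that order. In~\eqref{jls}, however, the last random sign multiplies the second coordinate of $x_T$ and does not affect the first. Thus $\E[x_Tx_T']$ is diagonal for every input. Since $\E[zz']=\Phi_T(\E[x_Tx_T'])$, we get $\rank Y_O\le2<r$ for all $T$.
\end{example}

\section{Main Results}
\label{results}
We begin with the classical counting principle.

\begin{lemma}
\label{chain}
Let $V_a\supseteq V_{a+1}\supseteq\cdots$ be finite--dimensional spaces with intersection $V_\infty$. Suppose that $V_{t+1}=F(V_t)$ for $t\ge a$, where $F$ does not depend on $t$. Then $V_t=V_\infty$ for all $t\ge a+\dim V_a-\dim V_\infty$.
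\end{lemma}
\begin{proof}
If two consecutive spaces agree, so do all later ones. Hence every step lowers the dimension until $V_\infty$ is reached.
\end{proof}

\begin{proposition}
\label{horizon}
If $\Phi_t$ is injective for some $t$, then it is injective for every $t\ge r$. The same holds for $\Psi_t$.
\end{proposition}
\begin{proof}
Let $K_t=\ker\Phi_t$ and $M_t=\E[O_t]$. The $K_t$ decrease, since $\Phi_t(X)$ is the upper left corner of $\Phi_{t+1}(X)$. By hypothesis they reach $\{0\}$; in particular $C\neq0$. Write
\begin{equation}
\label{split}
O_{t+1}=\begin{bmatrix}C\\ \tilde O_tA_{\mu_1}\end{bmatrix},
\end{equation}
where $\tilde O_t$ is a copy of $O_t$ independent of $\mu_1$. The symmetric matrix $\Phi_{t+1}(X)$ has first block column $M_{t+1}XC'$. By~\eqref{split}, deleting its first block row and column leaves $\Phi_t(\cS(X))$. Therefore
\begin{equation}
\label{rec}
K_{t+1}=\{X\in\Sym_n: M_{t+1}XC'=0,\ \cS(X)\in K_t\}.
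\end{equation}

Eq.~\eqref{split} also gives $\ker M_{t+1}=\{x: Cx=0,\ \bar Ax\in\ker M_t\}$, starting from $\ker M_0:=\R^n$. Let $\nu\ge1$ be the final rank of $M_t$. By Lemma~\ref{chain}, $\ker M_t$ is constant for $t\ge\nu$, and $\rank M_\nu=\nu$. So the rule~\eqref{rec} does not depend on $t$ once $t\ge\nu$.

Let $c$ be a nonzero column of $C'$. As $X$ ranges over $\Sym_n$, the vector $Xc$ ranges over all of $\R^n$. The map $X\mapsto M_\nu Xc$ thus has rank $\nu$. It vanishes on $K_\nu$, so $\dim K_\nu\le r-\nu$. Lemma~\ref{chain} with $a=\nu$ now gives $K_t=\{0\}$ for $t\ge\nu+(r-\nu)=r$.

For $\Psi_t$, apply this to $(A_i',B')$.
\end{proof}

\begin{theorem}
\label{main}
Under Assumptions~\ref{exact} and~\ref{orth}, the output of Algorithm~\ref{alg} satisfies
\[
\rank Y_O=\frac{n(n+1)}2\qquad\text{for all } T\ge\frac{n(n+1)}2 ,
\]
and in particular for all $T\ge n^2+n-1$.
\end{theorem}
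\begin{proof}
By the spectral theorem, a nonzero $X\in\Sym_n$ equals $P_1-P_2$ with $P_1,P_2$ as in Assumption~\ref{orth}. Hence $\Phi_{T^*}$ and $\Psi_{T^*}$ are injective. By Proposition~\ref{horizon} so are $\Phi_T$ and $\Psi_T$, and then $\Psi_T^*$ maps onto $\Sym_n$.

For an input $v$ we have $x_T=R_Tv$, where $R_T$ is formed from $\theta(T-1),\dots,\theta(1)$. Also $z=O_Tx_T$, where $O_T$ is formed from $\theta(T),\dots,\theta(2T-2)$. These two matrices are independent, so
\begin{equation}
\label{factor}
\E[zz']=\Phi_T\big(\Psi_T^*(vv')\big).
\end{equation}
The matrices $vv'$, $v\in\bar{\mathcal U}$, span $\Sym_{pT}$, because their span contains every $v_iv_i'$ and every $v_iv_j'+v_jv_i'$. The column space of $Y_O$ is therefore $\vect(\Phi_T(\Sym_n))$, which has dimension $r$.
\end{proof}

This completes the proof of Theorem~1 of~\cite{srd}. Nothing below is needed for it. We first check that the horizon cannot be lowered for any $n$.

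\begin{example}
\label{ex:sharp}
Let $\lambda_i$ be the reciprocal of the $i$th prime and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Take the equally likely modes $\pm\Lambda$ and $C=B'=[1,\dots,1]$. The system is mean--square stable, and each mode is controllable and observable. Averaging over the signs shows that $\Phi_t(X)=\Psi_t(X)$ is diagonal, with entries
\[
\sum_{i,j}X_{ij}(\lambda_i\lambda_j)^k,\qquad 0\le k<t .
\]
The $r$ numbers $\lambda_i\lambda_j$, $i\le j$, are distinct. So $\Phi_r$ is injective by Vandermonde's determinant, and Assumption~\ref{orth} holds. By~\eqref{factor}, each column of $Y_O$ comes from a diagonal $T\times T$ matrix. Hence $\rank Y_O\le T<r$ whenever $T<r$.
\end{example}

We turn to the number of modes. Let $\cL$ be the linear bijection of $n^2\times n^2$ matrices with $\cL(G\otimes H)=\vect(G)\vect(H)'$. The program in~\cite{srd} minimizes $\rank P$ subject to
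\begin{equation}
\label{program}
P\succeq0,\quad Y_O=UV',\quad U^\dagger Y_O^+(V')^\dagger=\cL^{-1}(P),
\end{equation}
where $U$ and $V$ have $n^2$ columns. (We take the row sizes and the transpose so that the products are defined.) Theorem~2 there asserts that the minimum is $s$ for a minimal JLS. This already fails for one mode.

\begin{example}
\label{ex:program}
Let $s=1$, $A_1=I_2/2$, $B=C=I_2$ and $T\ge3$. The system is minimal and meets all the assumptions of~\cite{srd}. Here $Y_O^+=Y_O/4$ has rank $3$. At any feasible point of~\eqref{program}, the matrix $W=\cL^{-1}(P)$ satisfies
\[
W=\tfrac14U^\dagger Y_O(V')^\dagger,\qquad UWV'=\tfrac14Y_O,
\]
so $\rank W=3$. If $P$ had rank one, then $W=G\otimes G$ for some $G$, and its rank would be a perfect square. So no feasible $P$ has rank $s$.
\end{example}

A true statement results if we work on $\Sym_n$, and take as a hypothesis the analogue of the property that the proof in~\cite{srd} draws from minimality. Let $\kappa$ be the least $k$ such that $\cS$ is similar, as an operator on $\Sym_n$, to a map $X\mapsto\sum_{i=1}^kG_iXG_i'$. Clearly $\kappa\le s$.

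\begin{corollary}
\label{modes}
Let Assumptions~\ref{exact} and~\ref{orth} hold, let $T\ge r$, and let $Y_O=UV'$ where $U,V$ have $r$ columns. Then $\hat S=U^\dagger Y_O^+(V')^\dagger$ is similar to $\cS$. The least rank of a matrix $P\succeq0$ such that $\cL^{-1}(P)$, restricted to $\vect(\Sym_n)$, is similar to $\hat S$ equals $\kappa$. It thus equals $s$ if the JLS is minimal in the sense that $\kappa=s$.
\end{corollary}
\begin{proof}
Fix a basis of $\Sym_n$. The proof of Theorem~\ref{main} gives $Y_O=FH$, where $F$ has full column rank $r$ and $H$ has full row rank $r$. Since $x_{T+1}=A_{\theta(T)}x_T$, it likewise gives $Y_O^+=F\cS H$. Two rank factorizations differ by an invertible factor, so $U=FZ$ and $V'=Z^{-1}H$. Hence $\hat S=Z^{-1}\cS Z$. Finally, $P$ is positive semi--definite of rank at most $k$ exactly when $P=\sum_{i=1}^k\vect(G_i)\vect(G_i)'$ for some $G_i$. In that case $\cL^{-1}(P)$ acts as $X\mapsto\sum_iG_iXG_i'$.
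\end{proof}

The hypothesis $\kappa=s$ is a real restriction. Suppose that minimality means instead that the modes are linearly independent, as Example~3 of~\cite{srd} suggests, or that fewer modes cannot reproduce the law of the output. Then no function of $(Y_O,Y_O^+)$ returns $s$ for every minimal system. The next example shows this by using the covariance ambiguity described in~\cite{xing}.

\begin{example}
\label{ex:modes}
Let $B=C=I=I_2$ and
\[
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad
D=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
Q=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
and put $G=J+D$. The first system has the three modes $(G+aI+bJ)/6$, where $(a,b)$ is $(2,1)$, $(-2,1)$ or $(0,-1)$ with probabilities $\frac14,\frac14,\frac12$. The second has the four equally likely modes $(G+aI+bD+abQ)/6$, where $a,b\in\{\pm1\}$. Every mode has norm at most $5/6$, so both systems are mean--square stable. Assumption~\ref{orth} holds with $T^*=1$.

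In each system the random coefficients are centered and uncorrelated. For $X\in\Sym_2$ we have
\[
X+JXJ'=\tr(X)I=DXD+QXQ .
\]
Both systems therefore have $\bar A=G/6$ and
\[
\cS(X)=\big(GXG'+X+\tr(X)I\big)/36 .
\]
By induction in~\eqref{jls}, the moments $\E[x_k]$ and $\E[x_kx_l']$ depend on the modes only through $\bar A$ and $\cS$. So the two systems have the same $(Y_O,Y_O^+)$ for every $T$.

Yet both are minimal in the two senses above. In each system the coefficient vectors are affinely independent, and $G$ lies in neither $\mathrm{span}\{I,J\}$ nor $\mathrm{span}\{I,D,Q\}$. Hence the modes are linearly independent. Moreover, for generic $u_0$ and $u_1=0$, the output $y_2=CA_{\theta(1)}Bu_0$ takes $s$ distinct values, which is impossible with fewer than $s$ modes.
\end{example}

To summarize, the recursion~\eqref{rec} takes the place of the block enumeration and case analysis in Proposition~3 of~\cite{srd}. Only the first block column of $\Phi_t(X)$ is ever computed. Staying in $\Sym_n$ also removes the need for Proposition~4 there, whose proof claims rank $n^2$ for a matrix with left factor $\E[O_t\otimes O_t]$. That claim does not follow from the assumptions. In Example~\ref{ex:sharp} this factor annihilates every antisymmetric matrix, so its rank is at most $r$.

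\section{Conclusion}
\label{conclusion}
We derived the state dimension theorem of~\cite{srd} from one recursion and a dimension count. Under exact moments and orthogonal differentiability, the horizon $n(n+1)/2$ is always enough and is sometimes necessary. The same data determine the second moment operator up to similarity, but in general they do not determine the number of modes.

Two questions are left open here. The first is how many copies $N$ are needed when the moments are estimated, which calls for a lower bound on the $r$th singular value of $Y_O$. The second, raised by Example~\ref{ex:modes}, is which higher moments suffice to count the modes.

\end{document}
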